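Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# A SHORT PROOF OF BAKHTIN'S REDUCTION THEOREM FOR A NONLINEAR FUNCTION

This note gives a short proof of I. A. Bakhtin's theorem [1] on minimizing the function

$$\Phi=\sum_{j=1}^L\prod_{i=1}^N\alpha_{ij}^{x_{ij}}\qquad(0<\alpha_{ij}\le 1)\tag{1}$$

over the polyhedron

$$\sum_{j=1}^L x_{ij}=m_i>0\quad(i=1,\dots,N),\qquad x_{ij}\ge 0.\tag{2}$$

The theorem (Theorem 3 below) reduces this problem to one with $N=1$ by means of a uniquely determined system of characteristic numbers. We also prove the other three theorems of [1], keeping their numbering. Theorems 1–3 are obtained at full strength. Theorem 4, read as a statement about an arbitrary optimal point, can fail for $N=3$. We prove a corrected form and give a counterexample in Section 5.

The cases $N=1,2$ are due to Bakhtin, Krasnosel'skii and Levin (see [1, 2]). The note [1] contains no proofs. The texts of [2] and of Bakhtin's longer paper [3] were not available to me, so I make no comparison with their arguments. Allocation problems of this type are also studied in [4].

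The standard approach through convex programming has three parts: Kuhn–Tucker multipliers, strict convexity for their uniqueness, and a sufficiency or surrogate duality theorem [5] for the reduced problem. Here a single termwise inequality (Lemma 2) gives uniqueness, sufficiency and the comparison in Theorem 4. No theorem of convex programming is used. The two devices involved are classical. Lemma 1 is Gibbs's lemma (see [6]), and Lemma 2 adapts the monotonicity argument that proves uniqueness of traffic equilibria (see [7]). The contribution of this note is the short derivation and the correction to Theorem 4.

As in [1], we assume throughout that no row $(\alpha_{i1},\dots,\alpha_{iL})$ consists only of ones.

**1.** A point of (2) at which $\Phi$ is least is called **optimal**. Such points exist by compactness. Put $a_{ij}=|\ln\alpha_{ij}|$. For any nonnegative matrix $X=(x_{ij})$, whether or not it satisfies (2), define its **products** and **row sums** by

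$$p_j=\prod_i\alpha_{ij}^{x_{ij}}=\exp\Big(-\sum_i a_{ij}x_{ij}\Big),\qquad r_i=\sum_j x_{ij}.$$

Thus $\Phi(X)=\sum_jp_j$. We call $X$ **balanced**, with **levels** $h_1,\dots,h_N>0$, if for all $i,j$

$$a_{ij}p_j\le h_i,\quad\text{with equality whenever }x_{ij}>0.\tag{3}$$

For a balanced point of (2) every row has a positive entry, so

$$h_i=\max_j a_{ij}p_j.\tag{4}$$

At an optimal point, (3) is the pair of relations (7), (8) of [1]. The levels of an optimal point and their ratios $\varkappa_i=h_i/h_1$ are Bakhtin's **characteristic numbers**.

**2.** Everything below follows from two lemmas.

**Lemma 1.** *Every optimal point is balanced.*

*Proof.* Define $h_i$ by (4). It is positive by our assumption on the rows. Suppose that $x_{ij}>0$ and $a_{ij}p_j<a_{ik}p_k$ for some $k$. Moving a small amount $\varepsilon>0$ from $x_{ij}$ to $x_{ik}$ preserves (2) and changes $\Phi$ by $\varepsilon(a_{ij}p_j-a_{ik}p_k)+o(\varepsilon)<0$, a contradiction. ∎

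**Lemma 2.** *If $X$ and $X'$ are balanced, then*

$$\sum_i(h_i-h_i')(r_i-r_i')\le 0,\tag{5}$$

*and equality implies $p_j=p_j'$ for all $j$. Here primes mark the quantities belonging to $X'$.*

*Proof.* For all $i,j$,

$$(h_i-h_i')(x_{ij}-x_{ij}')\le a_{ij}(p_j-p_j')(x_{ij}-x_{ij}').$$

Indeed, if $x_{ij}>x_{ij}'$, then $h_i=a_{ij}p_j$ and $h_i'\ge a_{ij}p_j'$. The case $x_{ij}<x_{ij}'$ is symmetric, and otherwise both sides vanish. Summing over $i$ and $j$ bounds the left side of (5) by

$$-\sum_j(p_j-p_j')(\ln p_j-\ln p_j'),$$

which is negative unless $p_j=p_j'$ for all $j$. ∎

**Theorem 1.** *The optimal points are exactly the balanced points of (2), and they all have the same products and levels. In particular, the characteristic numbers are unique.*

*Proof.* Any two balanced points of (2) have equal row sums. Hence they have equal products by Lemma 2, and so equal levels and equal values of $\Phi$. By Lemma 1, the optimal points are among them. ∎

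Put

$$\beta_j=\min_i\alpha_{ij}^{1/\varkappa_i},\qquad b_j=|\ln\beta_j|=\max_i\frac{a_{ij}}{\varkappa_i}.$$

**Theorem 2.** *If $X^0=(x_{ij}^0)$ is optimal and $x_{ij}^0>0$, then $\alpha_{ij}^{1/\varkappa_i}=\beta_j$.*

*Proof.* Dividing (3) by $\varkappa_i$ gives

$$\frac{a_{ij}}{\varkappa_i}\,p_j\le h_1,\quad\text{with equality whenever }x_{ij}^0>0.\tag{6}$$

So if $x_{ij}^0>0$, the index $i$ maximizes $a_{ij}/\varkappa_i$ in column $j$. ∎

**3.** We come to the main theorem. It concerns the one-row problem of minimizing

$$\varphi=\sum_{j=1}^L\beta_j^{y_j}\quad\text{subject to}\quad\sum_{j=1}^Ly_j=\sum_{i=1}^N\varkappa_im_i,\quad y_j\ge0.\tag{7}$$

Since $\beta_j\le\alpha_{1j}$, not all $\beta_j$ equal one, and Theorem 1 applies to this problem.

**Theorem 3.** *The least value of $\Phi$ on (2) equals the least value of $\varphi$ in (7). For every optimal point $X^0$ of (1)–(2) and every optimal point $y^0$ of (7),*

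$$y_j^0=x_{1j}^0+\varkappa_2x_{2j}^0+\dots+\varkappa_Nx_{Nj}^0\qquad(j=1,\dots,L).\tag{8}$$

*Proof.* Let $y_j$ be the right side of (8). Then $y$ satisfies the constraints in (7). By Theorem 2, $\beta_j^{y_j}=p_j$, so $\varphi(y)=\Phi(X^0)$. By (6), $b_jp_j\le h_1$, with equality whenever $y_j>0$. Thus $y$ is balanced for (7).

By Theorem 1, $y$ is optimal and $\beta_j^{y_j}=\beta_j^{y_j^0}$. This gives $y_j=y_j^0$ when $\beta_j<1$. When $\beta_j=1$, both coordinates vanish by (3), because levels are positive. ∎

**4.** Lemma 2 also compares a trial value $\chi>0$ with $\varkappa_N$. Let $N\ge2$, put $c_j=\max\{a_{1j},a_{Nj}/\chi\}$, and consider the function

$$F=\sum_{j=1}^Le^{-c_jz_{1j}}\prod_{i=2}^{N-1}\alpha_{ij}^{z_{ij}}\tag{9}$$

on nonnegative matrices $Z=(z_{ij})$ with row sums $m_1+\chi m_N,\ m_2,\dots,m_{N-1}$. This is a problem of the form (1)–(2) with $N-1$ rows. Set

$$S'(Z)=\sum_{j:\ c_j=a_{1j}}z_{1j},\qquad S''(Z)=\sum_{j:\ c_j=a_{Nj}/\chi}z_{1j}.$$

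**Theorem 4.** *Let $Z$ range over the optimal points of (9). Then:*

(a) *$\chi<\varkappa_N$ if and only if $S'(Z)<m_1$ for every $Z$;*

(b) *$\chi>\varkappa_N$ if and only if $S''(Z)<\chi m_N$ for every $Z$;*

(c) *$\chi=\varkappa_N$ if and only if $S'(Z)\ge m_1$ and $S''(Z)\ge\chi m_N$ for some $Z$.*

*Proof.* Since $S'+S''\ge m_1+\chi m_N$, the three conditions on the right exclude one another. It is therefore enough to prove each implication from left to right.

Let $Z$ be optimal, with levels $g_1,\dots,g_{N-1}$. A **splitting** of $Z$ is a nonnegative $N$-row matrix $X$ that has the same rows $2,\dots,N-1$ as $Z$ and satisfies

$$x_{1j}+\chi x_{Nj}=z_{1j},\qquad x_{1j}>0\Rightarrow c_j=a_{1j},\qquad x_{Nj}>0\Rightarrow c_j=a_{Nj}/\chi.\tag{10}$$

Then $a_{1j}x_{1j}+a_{Nj}x_{Nj}=c_jz_{1j}$. So $X$ has the same products as $Z$ and is balanced with levels $g_1,\dots,g_{N-1},\chi g_1$. Its first and last row sums have the form $m_1+d$ and $m_N-d/\chi$. Columns with $a_{1j}=a_{Nj}/\chi$ can be divided freely between these two rows, so the possible values of $d$ are exactly

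$$\chi m_N-S''(Z)\le d\le S'(Z)-m_1.\tag{11}$$

Apply Lemma 2 to $X$ and an optimal point $X^0$ of (1)–(2). It gives

$$0\ge(g_1-h_1)d-(\chi g_1-h_N)\frac d\chi=\frac{h_1}{\chi}(\varkappa_N-\chi)\,d.$$

If $d=0$, then $X$ is a balanced point of (2), and Theorem 1 gives $\varkappa_N=\chi g_1/g_1=\chi$. Hence every $d$ in (11) is negative when $\chi<\varkappa_N$ and positive when $\chi>\varkappa_N$. This proves (a) and (b).

Now let $\chi=\varkappa_N$. Define $Z$ by $z_{1j}=x_{1j}^0+\chi x_{Nj}^0$ and $z_{ij}=x_{ij}^0$ for $1<i<N$. By (6) for $i=1$ and $i=N$, the matrix $X^0$ satisfies (10), and $c_jp_j\le h_1$ with equality whenever $z_{1j}>0$. So $Z$ has the same products as $X^0$ and is balanced. It is optimal by Theorem 1. Since $X^0$ is a splitting of $Z$ with $d=0$, (11) gives (c). ∎

**5.** The last proof also recovers an optimal point of (1)–(2). If an optimal $Z$ satisfies the inequalities in (c), it has a splitting with $d=0$, and this splitting is optimal by Theorem 1.

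In [1], Theorem 4 is stated for one optimal point $Z$, with no further qualification. (The English translation prints $\sum'$ in two places where $\sum''$ is evidently meant.) Our Theorem 4 gives that statement whenever (9) has a unique optimal point. This is always so for $N=2$, since (8) determines the optimal point of a one-row problem.

In general, a single optimal $Z$ gives the following information:

- $S'(Z)<m_1$ implies $\chi\le\varkappa_N$;
- $S''(Z)<\chi m_N$ implies $\chi\ge\varkappa_N$;
- in the remaining case, $\chi=\varkappa_N$.

These weak inequalities suffice for bisection on closed intervals, but they cannot be made strict. Take $m_1=m_2=m_3=1$, $\chi=1$ and

$$(\alpha_{ij})=\begin{pmatrix}1/4&1/2\\1/4&1/4\\1/2&1/4\end{pmatrix},\qquad X^0=\begin{pmatrix}1&0\\1/2&1/2\\0&1\end{pmatrix},\qquad Z=\begin{pmatrix}1/2&3/2\\1&0\end{pmatrix}.$$

Both $X^0$ and $Z$ have products $(1/8,1/8)$ and are balanced with all levels equal to $(\ln4)/8$. By Theorem 1, they are optimal for (1)–(2) and (9) respectively, and $\varkappa_3=1=\chi$. Yet $S'(Z)=1/2<m_1$. Interchanging the columns of $Z$ gives another optimal point, with $S''=1/2<\chi m_3$.
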